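\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\Lt}{\tilde{\mathcal{L}}^k_\beta}

\title{A One-Lemma Convergence Proof for\\ Plug \& Play Linearized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug \& Play linearized ADMM restores an image with a denoiser and never inverts the degradation operator. Its guarantee is a theorem of Laroche, Almansa, Coupet\'e and Tassano. In this paper, we give a short proof of that theorem from one observation: consecutive quadratic majorizers of the data term differ by an affine function. Every conclusion is obtained for all admissible parameters except a single pair, at which the published statement is false. At that pair we prove the conclusions that remain true and refute each of the others by an explicit example.
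\end{abstract}

\section{Introduction}

Recovering an image $x\in\R^n$ from a noisy measurement $y=Hx+\varepsilon\in\R^p$ is commonly done by minimizing an energy
\begin{equation}
E(x)=h(Hx)+\lambda f(x),
\end{equation}
where $h$ measures the fit to the data, $f$ is a regularizer and $\lambda>0$. In Plug \& Play (PnP) methods~\cite{pnp}, a denoiser takes the place of the proximal operator of $f$, so that $f$ is implicit and usually nonconvex. Laroche et al.~\cite{laroche} plug the denoiser into a linearized alternating direction method of multipliers (ADMM), which accesses $H$ only through products with $H$ and $H^T$. Their main theorem states that the residuals and gradients vanish when the penalty $\beta$ is at least the Lipschitz constant $L_h$ of $\nabla h$ and the linearization parameter $L_x$ is at least $\beta\|H\|^2$.

Their argument, adapted from~\cite{liu}, takes seven lemmas. It estimates the effect of each of the three updates on the augmented Lagrangian, then weighs two descents against one ascent. With correct signs, these estimates do not reach $\beta=L_h$: they lead to the threshold $\sqrt2\,L_h$ also found in~\cite{hong,mei}. For ADMM without linearization, Themelis and Patrinos~\cite{tp} reach $\beta>L_h$ through the Douglas--Rachford envelope, and the same range appears for learned proximal denoisers in~\cite{pp}. The work~\cite{tp} is the closest to ours. We take from it the reading of the Lagrangian as a majorizer of the energy.

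We state the theorem in Section~\ref{sec:model} and prove it in Appendix~\ref{app:main}. The proof treats the last two updates as one operation, which replaces a quadratic majorizer of $h$ by another. The difference of the two is affine. Its value gives the descent, and its slope gives the subgradient and controls the residuals. Section~\ref{sec:discussion} shows that the statement of~\cite{laroche} must be corrected when both parameter conditions are equalities, and compares the proofs.

\section{Model}\label{sec:model}

We recall the iteration, state the convergence theorem, and then turn to denoisers.

\subsection{Linearized-ADMM (LADMM)}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and let $\beta,L_x>0$. The augmented Lagrangian of the constraint $Hx=z$ and its linearization at $x_k$ are
\begin{align*}
\Lb(x,z,w)&=h(z)+\lambda f(x)+\langle w,Hx-z\rangle+\tfrac\beta2\|Hx-z\|^2,\\
\Lt(x,z,w)&=h(z)+\lambda f(x)+\langle w,Hx-z\rangle
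+\beta\langle x-x_k,H^T(Hx_k-z)\rangle+\tfrac{L_x}2\|x-x_k\|^2 .
\end{align*}
A run of LADMM is any sequence, with arbitrary starting point, such that
\begin{align}
x_{k+1}&\in\arg\min_x\Lt(x,z_k,w_k),\label{eq:x}\\
z_{k+1}&=\arg\min_z\Lb(x_{k+1},z,w_k),\label{eq:z}\\
w_{k+1}&=w_k+\beta(Hx_{k+1}-z_{k+1}).\label{eq:w}
\end{align}

\subsection{Convergence}

As in~\cite{laroche,liu}, $\partial$ is the regular subdifferential: $d\in\partial\varphi(x)$ means that $\varphi(x')\ge\varphi(x)+\langle d,x'-x\rangle+o(\|x'-x\|)$. The hypotheses are those of~\cite{laroche}.

\begin{assumption}\label{as}
\leavevmode
\begin{itemize}
\item $E$ is bounded from below.
\item $h$ is $\mu$-strongly convex for some $\mu>0$, and has an $L_h$-Lipschitz gradient.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and consider a run of LADMM with
\begin{equation}\label{eq:cond}
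\beta\ge L_h,\qquad L_x\ge\beta\|H\|^2 .
\end{equation}
\begin{enumerate}
\item[(i)] The sequence $\Lb(x_k,z_k,w_k)$ converges, and there are $d^k\in\partial_x\Lb(x_k,z_k,w_k)$ with $d^k\to0$.
\item[(ii)] Unless both conditions in~\eqref{eq:cond} are equalities, the sequences
\[
x_{k+1}-x_k,\quad z_{k+1}-z_k,\quad w_{k+1}-w_k,\quad
\nabla_w\Lb(x_k,z_k,w_k),\quad\nabla_z\Lb(x_k,z_k,w_k)
\]
tend to $0$, and so does $\nabla E(x_k)$ when $f$ is differentiable.
\end{enumerate}
\end{theorem}

These are all the conclusions of~\cite[Theorem~1]{laroche}. The only difference is that~\cite{laroche} also asserts (ii) at the pair $(\beta,L_x)=(L_h,L_h\|H\|^2)$. By Proposition~\ref{prop:cex} below, each claim of (ii) can fail there.

\subsection{Plug \& Play linearized-ADMM (PnP-LADMM)}

Completing the square turns~\eqref{eq:x} into
\begin{equation}\label{eq:v}
x_{k+1}\in\prox_{\frac{\lambda}{L_x}f}(v_k),\qquad
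v_k=x_k-\tfrac1{L_x}H^T\big(w_k+\beta(Hx_k-z_k)\big).
\end{equation}
PnP-LADMM sets $x_{k+1}=\mathcal D(v_k)$ for a denoiser $\mathcal D:\R^n\to\R^n$. It is a run of LADMM whenever $\mathcal D$ is a selection of this proximal operator. For a sufficiently regular denoiser, the exceptional pair needs no exclusion.

\begin{proposition}\label{prop:pnp}
Let Assumption~\ref{as} and~\eqref{eq:cond} hold. If a run of LADMM satisfies $x_{k+1}=\mathcal D(v_k)$ with $\mathcal D$ uniformly continuous on the set $\{v_k\}$, then all the conclusions of Theorem~\ref{thm} hold, even with two equalities in~\eqref{eq:cond}.
\end{proposition}

This covers Lipschitz proximal denoisers, whatever their constant, and continuous ones along bounded runs. The proof is in Appendix~\ref{app:pnp}.

\section{Discussion}\label{sec:discussion}

We now justify the exception in Theorem~\ref{thm} and describe what the new proof saves.

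\subsection{Counterexample}

Take a two-pixel image $x=(a,b)$ of which only the first pixel is observed, so that $H=(1\ \ 0)$. Let $\lambda=1$, fix $\gamma\in[0,1)$, and set
\begin{align*}
h(z)&=\tfrac12z^2-\tfrac\gamma2\max\big(|z|-\tfrac12,0\big)^2,\\
f(a,b)&=\psi(a,b)+\tfrac12(b^2-a^2),\qquad
\psi(a,b)=(a^2-1)^2+b^2\big(a-\cos(\pi\log_2|b|)\big)^2,
\end{align*}
where the last term of $\psi$ is $0$ for $b=0$. The choice $\gamma=0$ is a Gaussian data term.

\begin{proposition}\label{prop:cex}
Assumption~\ref{as} holds with $L_h=1$, and $f$ is $C^1$ and coercive. For $\beta=L_x=1$,
\[
x_k=\big((-1)^k,\,2^{-k}\big),\qquad z_k=w_k=\tfrac13(-1)^k
\]
is a run of LADMM in which every subproblem has a unique solution. None of the five sequences displayed in Theorem~\ref{thm}(ii) tends to $0$. If $\gamma>0$, neither does $\nabla E(x_k)$.
\end{proposition}

The failure is thus caused neither by unbounded iterates nor by ties in~\eqref{eq:x}. The verification is in Appendix~\ref{app:cex}.

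\subsection{Compared proofs}

In~\cite{laroche}, the $z$-update is shown to lower the Lagrangian by a multiple of $\|z_{k+1}-z_k\|^2$, and strong convexity gives the constant $(\beta+\mu)/2$. The $w$-update raises it by at most $L_h^2/\beta$ times the same quantity. Equation~(52) of that paper adds the two constants where they should be subtracted. The correct balance $(\beta+\mu)/2-L_h^2/\beta$ is negative for $\beta$ near $L_h$ whenever $\mu<L_h$. Equations~(54) and~(65) there also take the condition on $L_x$ to be strict. The seven lemmas therefore establish only part of Theorem~\ref{thm}.

The analysis of~\cite{tp} converts ADMM into Douglas--Rachford splitting and introduces an envelope. It proves descent by a case study based on a refined lower bound for smooth functions~\cite[Theorems~2.2 and~4.1]{tp}. It allows relaxation and a nonconvex smooth term, which we do not consider. On the other hand, it concerns the unlinearized method and requires $\beta>L_h$.

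The proof below has no separate estimates for the $z$- and $w$-updates, no change of algorithm, no envelope and no refined lower bound. It uses only the Lipschitz inequality and the two quadratic bounds
\begin{equation}\label{eq:basic}
\tfrac\mu2\|v-z\|^2\le h(v)-h(z)-\langle\nabla h(z),v-z\rangle\le\tfrac{L_h}2\|v-z\|^2 .
\end{equation}
The left one is the definition of strong convexity. The right one is the Lipschitz inequality integrated along a segment. The descent is measured by the slope of an affine function instead of by $z_{k+1}-z_k$, and its constant $\mu/2$ does not degenerate at $\beta=L_h$. One inequality therefore serves for the whole range~\eqref{eq:cond}.

Besides the majorizer of~\cite{tp}, three ingredients are borrowed. The identity $w_k=\nabla h(z_k)$ and the resulting lower bound on the Lagrangian are standard and appear in~\cite{laroche}. Writing a linearization as a proximal term is also standard, see~\cite{bn}. Comparing an upper and a lower bound at an auxiliary point is the device behind the textbook proof of cocoercivity~\cite[Theorem~2.1.5]{nesterov}.

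\section{Conclusion}

LADMM alternates between lowering a majorizer of the energy and replacing it by one that is no larger at the current image. Since the replacement changes the majorizer by an affine function, one evaluation is enough to control it. This proves the theorem of Laroche et al.\ for every admissible pair of parameters but one. At that pair, part~(i) still holds, and part~(ii) is false in general but true for uniformly continuous denoisers.

\appendix
\section{Convergence of linearized-ADMM}\label{app:main}

Throughout, Assumption~\ref{as} and~\eqref{eq:cond} hold and $k\ge1$, so that $f(x_k)$ is finite. Put
\[
r_k=Hx_k-z_k,\qquad s_k=z_{k+1}-z_k-r_{k+1}.
\]
The optimality condition of~\eqref{eq:z}, combined with~\eqref{eq:w}, reads $w_k=\nabla h(z_k)$. Hence
\begin{equation}\label{eq:lip}
\beta\|r_{k+1}\|=\|w_{k+1}-w_k\|\le L_h\|s_k+r_{k+1}\|.
\end{equation}
Write $\Lb(x,z_k,w_k)=\lambda f(x)+Q_k(Hx)$, where
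\[
Q_k(v)=h(z_k)+\langle w_k,v-z_k\rangle+\tfrac\beta2\|v-z_k\|^2 .
\]
By~\eqref{eq:basic} and $\beta\ge L_h$, we have for every $v$
\begin{equation}\label{eq:sand}
0\le Q_k(v)-h(v)\le\tfrac{\beta-\mu}2\|v-z_k\|^2 .
\end{equation}

\begin{lemma}\label{lem}
The function $A_k=Q_k-Q_{k+1}$ is affine with gradient $\beta s_k$, and $A_k(Hx_{k+1})\ge\frac\mu2\|s_k\|^2$.
\end{lemma}

\begin{proof}
Write $s=s_k$ and $r=r_{k+1}$. The gradient of $A_k$ is the constant $w_k-w_{k+1}+\beta(z_{k+1}-z_k)=\beta s$. At the point $t=z_{k+1}-s$, the bounds~\eqref{eq:sand} give
\[
A_k(t)\ge h(t)-Q_{k+1}(t)\ge-\tfrac{\beta-\mu}2\|s\|^2 .
\]
Since $Hx_{k+1}=t+s+r$, it follows that
\begin{equation}\label{eq:key}
A_k(Hx_{k+1})\ge-\tfrac{\beta-\mu}2\|s\|^2+\beta\langle s,s+r\rangle
=\tfrac\mu2\|s\|^2+\tfrac\beta2\big(\|s+r\|^2-\|r\|^2\big).
\end{equation}
The last term is nonnegative by~\eqref{eq:lip} and $\beta\ge L_h$.
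\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $m_k=\Lb(x_k,z_k,w_k)$, $\delta_k=x_{k+1}-x_k$ and $M=L_xI-\beta H^TH$. The matrix $M$ is positive semidefinite by~\eqref{eq:cond}.

\medskip\noindent\textbf{a) Convergence of the Lagrangian.}
Expanding $\|Hx-z_k\|^2$ around $x_k$ shows that $\Lt(x,z_k,w_k)+\frac\beta2\|r_k\|^2$ equals
\begin{align*}
\Phi_k(x)&=\Lb(x,z_k,w_k)+\tfrac12\|M^{1/2}(x-x_k)\|^2\\
&=\Lb(x,z_{k+1},w_{k+1})+A_k(Hx)+\tfrac12\|M^{1/2}(x-x_k)\|^2 .
\end{align*}
Thus $x_{k+1}$ minimizes $\Phi_k$, and Lemma~\ref{lem} gives
\[
m_k=\Phi_k(x_k)\ge\Phi_k(x_{k+1})\ge m_{k+1}+\tfrac\mu2\|s_k\|^2+\tfrac12\|M^{1/2}\delta_k\|^2 .
\]
Moreover $m_k\ge E(x_k)\ge\inf E$, because $Q_k\ge h$. So $m_k$ converges, $s_k\to0$ and $M\delta_k\to0$. In the second expression of $\Phi_k$ the last two terms are smooth, so the minimality of $x_{k+1}$ also gives
\[
d^{k+1}:=-\beta H^Ts_k-M\delta_k\in\partial_x\Lb(x_{k+1},z_{k+1},w_{k+1}).
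\]
This vector tends to $0$, which proves (i).

\medskip\noindent\textbf{b) Convergence of the residuals.}
By the definitions of $r_k$ and $s_k$,
\begin{equation}\label{eq:rec}
H\delta_k=s_k+2r_{k+1}-r_k .
\end{equation}
If $\beta>L_h$, then~\eqref{eq:lip} gives $(\beta-L_h)\|r_{k+1}\|\le L_h\|s_k\|$. If $L_x>\beta\|H\|^2$, then $M$ is invertible, so $\delta_k\to0$ and~\eqref{eq:rec} gives $r_{k+1}=\frac12r_k+o(1)$. In both cases $r_k\to0$. Then $H\delta_k\to0$ by~\eqref{eq:rec}, and
\[
w_{k+1}-w_k=\beta r_{k+1},\qquad z_{k+1}-z_k=s_k+r_{k+1},\qquad
L_x\delta_k=M\delta_k+\beta H^TH\delta_k
\]
all tend to $0$.

\medskip\noindent\textbf{c) Convergence of the gradients.}
At $(x_k,z_k,w_k)$ we have $\nabla_w\Lb=r_k\to0$ and $\nabla_z\Lb=-\beta r_k\to0$. If $f$ is differentiable, then $d^k=\lambda\nabla f(x_k)+H^T(\nabla h(z_k)+\beta r_k)$. Since $\nabla h$ is Lipschitz,
\[
\nabla E(x_k)=d^k+H^T\big(\nabla h(z_k+r_k)-\nabla h(z_k)-\beta r_k\big)\to0.\qedhere
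\]
\end{proof}

\noindent\emph{Remark.} The theorem remains true when $h$ is merely convex. The cocoercivity inequality $\|\nabla h(v)-\nabla h(z)\|^2\le\beta\langle\nabla h(v)-\nabla h(z),v-z\rangle$ of~\cite[Theorem~2.1.5]{nesterov} gives $\langle s,r\rangle\ge0$. Then~\eqref{eq:key} with $\mu=0$ yields $A_k(Hx_{k+1})\ge\frac\beta2\|s\|^2$, and the rest is unchanged.

\section{Application to PnP-LADMM}\label{app:pnp}

\begin{proof}[Proof of Proposition~\ref{prop:pnp}]
Part a) used no strict inequality in~\eqref{eq:cond}. By~\eqref{eq:v} and~\eqref{eq:rec},
\[
L_x(v_{k+1}-v_k)=L_x\delta_k-\beta H^T(2r_{k+1}-r_k)=M\delta_k+\beta H^Ts_k\to0 .
\]
Uniform continuity gives $\delta_{k+1}=\mathcal D(v_{k+1})-\mathcal D(v_k)\to0$. Hence $r_{k+1}=\frac12r_k+o(1)$ by~\eqref{eq:rec}, so $r_k\to0$, and we conclude as in parts b) and c).
\end{proof}

\section{Verification of the counterexample}\label{app:cex}

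\begin{proof}[Proof of Proposition~\ref{prop:cex}]
The derivative $h'$ is continuous and piecewise linear with slopes $1$ and $1-\gamma$, so $L_h=1$ and $\mu=1-\gamma$. The last term of $\psi$ is $O(b^2)$ and its gradient is $O(|b|)$, locally uniformly in $a$, so $f$ is $C^1$. Since $h\ge0$ and $f\ge(a^2-1)^2+\frac12(b^2-a^2)$, the function $f$ is coercive and $E$ is bounded from below.

Suppose that the $k$-th iterate has the stated form. Since $w_k=z_k$, the objective of~\eqref{eq:x} is, up to additive constants,
\[
f(a,b)+\tfrac12a^2+\tfrac12(b-2^{-k})^2=\psi(a,b)+(b-2^{-k-1})^2+\mathrm{const}.
\]
The two nonconstant terms on the right are nonnegative. They vanish together exactly at $b=2^{-k-1}$, $a=(-1)^{k+1}$, which is therefore the unique minimizer. The update~\eqref{eq:z} solves
\[
h'(z)+z=w_k+Hx_{k+1}=\tfrac23(-1)^{k+1},
\]
whose only solution is $z_{k+1}=\frac13(-1)^{k+1}$. Finally $w_{k+1}=h'(z_{k+1})=z_{k+1}$.

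Along this run, $\|x_{k+1}-x_k\|\ge2$, and the other four sequences displayed in Theorem~\ref{thm}(ii) have absolute value $\frac23$. Since $x_k$ minimizes $\psi$, we have $\nabla\psi(x_k)=0$. The first coordinate of $\nabla E(x_k)$ is thus $h'((-1)^k)-(-1)^k=-\frac\gamma2(-1)^k$.
\end{proof}

\end{document}
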